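# The Exact Price of Sharing Models in Personalized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized empirical risk minimization (PERM) gives each of $N$ clients its own weighted combination of all local losses. This takes $N^2$ mixing weights, and each client may have to help train $N$ models. Deng, Kamani, Mahdavinia and Mahdavi left open whether clustering can remove the quadratic cost. We determine the exact factor of accuracy that must be given up to remove it.

For general discrepancies the threshold is $3$. A classical greedy rule attains it with disjoint training sets, and we prove that every smaller factor requires $\Omega(N^2)$ bits, however the weights are stored. For Euclidean dissimilarities, such as those between gradients, the threshold is $\sqrt3$ when the dimension is unrestricted. Every client can be served within $\sqrt3$ of its own optimum while helping to train only polylogarithmically many models, and every smaller factor requires polynomially many. More generally, the threshold in $\ell_p$ is $3^{1/p}$ for $1\le p\le 2$. In a Gaussian model, these constants are exact asymptotic ratios of worst-case excess risk to minimax risk.

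## 1 Introduction

Clients in federated learning hold data from different distributions, so pooling their samples lowers variance and introduces bias. The best balance differs from client to client. Starting from generalization bounds for multi-source learning [2, 3], Deng et al. [1] proposed that each client choose its own weights on the local empirical losses and minimize the resulting mixture. They call this PERM. They estimate discrepancies through gradient dissimilarities, and train the $N$ models by passing them among the clients in epochs of $N$ rounds. Their conclusion identifies the $N^2$ weights held by the server as the remaining obstacle to scale, and suggests clustering as future work.

Existing results do not say how much accuracy such a reduction must cost. Analyses of clustered federated learning usually assume that well-separated clusters exist [4]. Bao et al. [5] minimize the same bound as PERM over disjoint coalitions, using a search that guarantees only a local optimum. Ding and Wang [6] group clients whose optimal weights are similar. Guo et al. [7] serve many clients with a few models, with an additive bound on the average error. Even et al. [8] obtain optimal sample complexities when every client has its own model.

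In metric clustering, a greedy choice of disjoint balls serves every point within a constant multiple of its own radius [9, 10]. That argument transfers directly to PERM and gives a factor of $3$. It does not tell us whether overlapping clusters, sparse weights, compression or Euclidean geometry can bring the factor close to $1$. We therefore ask: *how close can every client come to its PERM optimum when the number of weights is nearly linear in $N$?*

We answer this question exactly. Call the worst ratio of a client's error bound to its optimum the *stretch*. Call the largest number of models that one client helps to train the *load*. For small fixed $\epsilon$ and large $N$, the worst-case load behaves as follows.

| Geometry | Threshold | Load at the threshold | Load at the threshold minus $\epsilon$ |
|---|---|---|---|
| General | $3$ | $1$ (greedy) | $\Omega(\epsilon^9N)$ |
| Euclidean | $\sqrt3$ | $(\log N)^{O(1)}$ | between $N^{\epsilon^2/500}$ and $N^{O(\sqrt\epsilon)}$ |
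| $\ell_p$, $1\le p\le2$ | $3^{1/p}$ | $(\log N)^{O(1)}$ | between $N^{\epsilon^2/500}$ and $N^{O(\sqrt\epsilon)}$ |

To our knowledge, all entries other than the greedy bound are new. The lower bounds hold with equal sample sizes. The upper bounds hold for arbitrary sample sizes and dimension, with no assumption of cluster structure.

The geometries of the hard instances have precedents. Dense bipartite graphs give the stretch-$3$ barrier for distance oracles [11], and incidence vectors of sets give the gap $3^{1/p}$ in hardness results for clustering [12]. Our lower bounds must also exclude arbitrary weighted mixtures of data. The main technical contribution is the upper bound at $3^{1/p}$. It starts from the three-step case of Ball's Markov type inequality [13], which holds only on average, and obtains a guarantee for every client.

## 2 Personalized Empirical Risk Minimization with Shared Models

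There are $N\ge2$ clients. Client $j$ has $n_j$ samples from a distribution $\mathcal D_j$, with true risk $\mathcal L_j$ and empirical risk $\widehat{\mathcal L}_j$. A vector $\alpha$ in the simplex $\Delta_N$ defines the model

$$\widehat h_\alpha\in\arg\min_{h\in\mathcal H}\sum_j\alpha(j)\widehat{\mathcal L}_j(h).\tag{WERM}$$

The weights of client $i$ are judged by the bound

$$B_i(\alpha)=\sum_j\alpha(j)\,d(i,j)+\sigma(\alpha),\qquad \sigma(\alpha)=\Big(\sum_j\frac{\alpha(j)^2}{m_j}\Big)^{1/2}.\tag{GEN}$$

This is the generalization bound of [1] without the complexity term, which is also dropped there when weights are chosen. The *mass* $m_j>0$ is $n_j$ divided by a common constant. The pseudometric $d(i,j)$ is twice the discrepancy $\sup_h|\mathcal L_i(h)-\mathcal L_j(h)|$, or a proxy for it. We call $(d,m)$ an *instance* and take it as given. The ideal personalized weights attain

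$$r_i=\min_{\alpha\in\Delta_N}B_i(\alpha).\tag{PERM}$$

**Definition 1.** A *plan* is a finite set $\mathcal P\subset\Delta_N$, with one model trained for each element. Its stretch, size and load are, respectively,

$$\max_i\min_{\alpha\in\mathcal P}\frac{B_i(\alpha)}{r_i},\qquad \sum_{\alpha\in\mathcal P}|\operatorname{supp}\alpha|,\qquad \max_j|\{\alpha\in\mathcal P:\alpha(j)>0\}|.$$

The size counts nonzero weights and is at most $N$ times the load. The load is the number of gradients that the busiest client computes in one full gradient step on all models. PERM has stretch $1$ and load up to $N$, and every clustering has load $1$. A plan may give a client a model that it did not help to train.

A sharp constant would mean little if (GEN) were loose. We first show that it is exact in a standard model, by an argument in the tradition of optimal recovery [15].

Fix an instance and let $\mathcal H=[H]$. Give client $j$ a total of $n_j=\lceil2m_j\ln H\rceil$ independent samples $\xi\sim\mathcal N(\mathcal L_j,I_H)$, and let the loss of $h$ on $\xi$ be $\xi(h)$. The risk vectors $\mathcal L_j\in\mathbb R^H$ are arbitrary subject to $2\|\mathcal L_j-\mathcal L_k\|_\infty\le d(j,k)$ for all $j,k$.

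**Proposition 1.** *As $H\to\infty$, the worst-case expected excess risk of $\widehat h_\alpha$ at client $i$ tends to $B_i(\alpha)$. The minimax excess risk at client $i$, over all estimators with access to all the data, tends to $r_i$.*

In this model, stretch therefore compares a plan with the best possible learning procedure. The proof is in Appendix A.

## 3 PERM at Scale via Model Sharing

We begin with arbitrary discrepancies and then turn to dissimilarities measured by a norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### 3.1 Warmup: general discrepancies

The baseline is the greedy rule of Mettu and Plaxton [9], applied to the radii $r_i$.

**Proposition 2.** *Every instance has a plan of stretch at most $3$ and load $1$.*

The next theorem shows that no subquadratic scheme improves this factor by a constant.

**Theorem 1.** *Let $0<\epsilon<1$ and $N\ge14400/\epsilon^3$.*

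*(a) There is an instance with equal masses on which every plan of stretch at most $3-\epsilon$ has size $\Omega(\epsilon^9N^2)$, and hence load $\Omega(\epsilon^9N)$.*

*(b) Let a decoder map strings of $b$ bits to tuples $(\alpha_1,\dots,\alpha_N)\in\Delta_N^N$. Suppose that for every instance with equal masses, some string decodes to weights satisfying $B_i(\alpha_i)\le(3-\epsilon)r_i$ for all $i$. Then $b=\Omega(\epsilon^6N^2)$.*

Part (b) covers sparse, low-rank and quantized weights. It also covers any summary of the discrepancies from which the server recomputes weights on demand. Thus the quadratic memory in [1] is necessary at every fixed stretch below $3$, whereas $N$ weights suffice at $3$. Proposition 2 and Theorem 1 are proved in Appendix B.

### 3.2 Gradient dissimilarities

The algorithm of [1] compares clients through $\|\nabla f_i(w^*)-\nabla f_j(w^*)\|_2$, where $f_i$ is the local empirical loss and $w^*$ is the global minimizer. This motivates the following assumption.

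**Assumption 1.** For some $p\in[1,2]$, there are vectors $g_1,\dots,g_N$ with $d(i,j)=\|g_i-g_j\|_p$.

The case $p=2$ includes gradient dissimilarities and kernel discrepancies. The case $p=1$ includes total variation. Every choice of vectors arises from gradients of smooth, strongly convex losses: take $f_i(w)=\frac12\|w\|_2^2+\langle g_i,w\rangle$.

**Theorem 2.** *Fix $p\in[1,2]$ and $0<\epsilon<1$. For all sufficiently large $N$, there is an instance with equal masses, satisfying Assumption 1, on which every plan of stretch at most $3^{1/p}-\epsilon$ has size at least $N^{1+\epsilon^2/500}$.*

The constant $3^{1/p}$ is attained.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\epsilon\le10^{-5}$, every instance satisfying Assumption 1 has*

*(a) a plan of stretch at most $3^{1/p}+\epsilon$ and load at most $\epsilon^{-C}\log N$;*

*(b) a plan of stretch at most $3^{1/p}-\epsilon$ and load at most $\epsilon^{-C}N^{C\sqrt\epsilon}\log N$.*

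*In particular, taking $\epsilon=10^{-5}/(\log_2N)^2$ in (b) gives stretch at most $3^{1/p}$ with load $(\log N)^{O(1)}$.*

By Theorems 2 and 3, a fixed stretch $c$ can be guaranteed with $N^{1+o(1)}$ weights if and only if $c\ge3^{1/p}$. The transition also differs from the general case. There the exponent of the size jumps from $1$ to $2$ at the threshold, while here it is continuous at the threshold.

**Outline of the upper bound.** The greedy rule pays for three steps: from a client to a data source, from that source to another client who uses it, and from that client to its other sources. In Euclidean space, these steps cost $\sqrt3$ on average if the second client is resampled among the users of the source.

Three things must be added to this observation. The guarantee must hold for every client, the resulting mixture must have small variance, and no source may be overloaded. Linear programming duality turns the first and third requirements into a question about prices on the sources. We then distinguish two cases.

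- If the users of a source have much cheaper data in common, a few models on that data serve them.
- Otherwise, mixing their data makes the variance negligible.

A packing inequality (Lemma 2) shows that every client falls into one of these cases often enough. The proofs are in Appendices C and D.

## 4 Discussion & Conclusion

Over plans with nearly linearly many weights, full personalization gains a worst-case factor of exactly $3$ in general and exactly $\sqrt3$ for Euclidean dissimilarities. This determines how far sharing models can alleviate the scalability problem raised in [1].

The results concern weighted empirical risk minimization with a given $d$. They do not cover the estimation of $d$ or later fine-tuning. The constants refer to (GEN), and we do not claim them for the squared surrogate that [1] uses for computational convenience. Theorem 2 bounds size and load. Unlike Theorem 1(b), it does not bound the number of bits.

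Theorem 3 is an existence result, and our constant $C$ is very large. We do not know whether load $1$ suffices at stretch $\sqrt3$. The exponent below the threshold also remains open between the orders $\epsilon^2$ and $\sqrt\epsilon$.

## A Optimal Weights and Their Risk

For a vector $a$ and a set $S$, write $a(S)=\sum_{j\in S}a_j$. Unmarked norms are Euclidean. Put $V_i=\{j:d(i,j)<r_i\}$. The triangle inequality gives

$$B_i(\alpha)\le r_i+r_k+B_k(\alpha)\qquad\text{whenever }V_i\cap V_k\ne\emptyset.\tag{1}$$

### A.1 Technical Lemma

For equal masses, part (b) below is due to Anava and Levy [14].

**Lemma 1.** *(a) Let $t>0$ and suppose $\sum_{j\in S}m_j(t-d(i,j))_+^2\ge1$. Then some $\alpha\in\Delta_N$ supported on $S$ satisfies $B_i(\alpha)\le t$ and $\alpha(j)\le t^2m_j$ for all $j$.*

*(b) The value $r_i$ is the unique positive solution of $\sum_jm_j(r_i-d(i,j))_+^2=1$. It is attained by a vector $\alpha_i^*$ supported on $V_i$.*

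*Proof.* Let $a_j=(t-d(i,j))_+\mathbf 1\{j\in S\}$, $Z=\sum_j m_ja_j$ and $Q=\sum_j m_ja_j^2\ge1$. The vector $\alpha(j)=m_ja_j/Z$ satisfies

$$B_i(\alpha)=t-Q/Z+\sqrt Q/Z\le t.$$

Also $Z\ge Q/t\ge1/t$, so $\alpha(j)\le t^2m_j$. This proves (a).

The function $t\mapsto\sum_jm_j(t-d(i,j))_+^2$ increases continuously and strictly from $0$ to $\infty$ on $t\ge0$. Let $t$ be the point where it equals $1$. Part (a) gives a vector of value at most $t$ supported on $\{j:d(i,j)<t\}$. Conversely, Cauchy–Schwarz gives, for every $\alpha$,

$$t-\sum_j\alpha(j)d(i,j)\le\sum_j\alpha(j)(t-d(i,j))_+\le\sigma(\alpha).$$

Hence $r_i=t$. ∎

### A.2 Proof of Proposition 1

The weighted empirical risk equals $\sum_j\alpha(j)\mathcal L_j+\zeta$. The coordinates of $\zeta$ are independent $\mathcal N(0,s^2)$ variables, where $s^2=\sum_j\alpha(j)^2/n_j$. The quantity $s\sqrt{2\ln H}$ is at most $\sigma(\alpha)$ and tends to it.

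If $h^*$ minimizes $\mathcal L_i$, then

$$\mathcal L_i(\widehat h_\alpha)-\mathcal L_i(h^*)\le\sum_j\alpha(j)d(i,j)+\zeta(h^*)-\min_h\zeta(h).$$

The expectation of the right side is at most $B_i(\alpha)$. This gives both upper bounds.

For the lower bounds, take $\phi\in\mathbb R^N$ with $|\phi_j-\phi_k|\le d(j,k)$ and $\phi_i=t>0$. Choose $h_0\in[H]$, and set $\mathcal L_j(h_0)=-\phi_j/2$ and $\mathcal L_j(h)=\phi_j/2$ for $h\ne h_0$. These risks are admissible, and every $h\neq h_0$ has excess risk $t$ at client $i$. Weighted ERM can return $h_0$ only if

$$\zeta(h_0)-\min_{h\ne h_0}\zeta(h)\le\sum_j\alpha(j)\phi_j.$$

The left side tends to $\sigma(\alpha)$ in probability. The risk therefore tends to $t$ whenever $\sum_j\alpha(j)\phi_j<\sigma(\alpha)$. The same holds for weights that depend on $H$ and converge to $\alpha$.

For the first claim, take $\phi_j=t-d(i,j)$ and let $t\uparrow B_i(\alpha)$.

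For the second, take $\phi_j=(t-d(i,j))_+$ with $0<t<r_i$, and draw $h_0$ uniformly. The Bayes rule is maximum likelihood, which is weighted ERM with weights proportional to $n_j\phi_j$. These weights converge to $\alpha(j)\propto m_j\phi_j$. By Lemma 1(b),

$$\frac{\sum_j\alpha(j)\phi_j}{\sigma(\alpha)}=\Big(\sum_jm_j\phi_j^2\Big)^{1/2}<1.$$

So the Bayes risk tends to $t$. Let $t\uparrow r_i$. ∎

## B Proofs for General Discrepancies

### B.1 Proof of Proposition 2

Scan the clients in nondecreasing order of $r_i$. Add $\alpha_i^*$ to the plan if $V_i$ is disjoint from the sets $V_k$ of all clients selected earlier. The load is $1$. For an unselected client $i$, the set $V_i$ meets $V_k$ for some selected $k$ with $r_k\le r_i$. By (1), $B_i(\alpha_k^*)\le r_i+2r_k\le3r_i$. ∎

### B.2 Proof of Theorem 1

**The instance.** Put $q=\epsilon/4$ and $a=\lfloor\epsilon^3N/14400\rfloor\ge1$. Split the clients into a set $A$ of size $a$ and its complement $W$, and give every client mass $1/(25a)$. Join each pair in $A\times W$ independently with probability $q$.

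Joined pairs have distance $1$, and the other pairs in $A\times W$ have distance $3$. Distinct clients on the same side have distance $2$. The possible triangles are $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ and $(2,3,3)$, so this is a metric.

Let $S_i\subset W$ be the set of neighbors of $i\in A$, and let $\mathcal E$ be the event that $|S_i|\ge qN/4$ for every $i\in A$. Since $|W|\ge N/2$, Chernoff's bound gives $\Pr(\mathcal E)\ge1-ae^{-qN/16}\ge0.99$. On $\mathcal E$,

$$\frac{|S_i|}{25a}\Big(\frac\epsilon6\Big)^2\ge1,$$

so $r_i\le1+\epsilon/6$ for all $i\in A$ by Lemma 1.

**A necessary condition.** For $i\in A$ and $\beta\in\Delta_N$, we have $\beta(i)\le\beta(A)\le\sqrt a\|\beta\|$. Hence

$$B_i(\beta)=3-2\beta(S_i)-\beta(A)-2\beta(i)+5\sqrt a\|\beta\|\ \ge\ 3-2\beta(S_i)+2\sqrt a\|\beta\|.$$

Say that $\beta$ *serves* $i$ if $B_i(\beta)\le(3-\epsilon)r_i$. On $\mathcal E$ this implies $B_i(\beta)\le3-2q$.

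Define the $a\times N$ matrix $G$ by $G_{ij}=\mathbf 1\{j\in S_i\}-q$ for $j\in W$, and $G_{ij}=0$ for $j\in A$. On $\mathcal E$, if $\beta$ serves $i\in A$, then

$$(G\beta)_i\ge\beta(S_i)-q\ge\sqrt a\,\|\beta\|.\tag{2}$$

**Part (a).** A matrix with at most $N$ rows and columns, whose entries are independent, centered and bounded by $1$, has squared operator norm at most $C_0N$ with probability at least $0.9$. Here $C_0$ is absolute [16, Theorem 4.4.5]. Fix an outcome in $\mathcal E$ for which $G$ satisfies this bound.

By (2), one vector serves at most $C_0N/a$ clients of $A$. The plan must therefore contain at least $a^2/(C_0N)$ vectors that each serve some client of $A$. Each such vector has $\|\beta\|^2\le1/a$, again by (2), and so has at least $a$ nonzero entries. The size is at least $a^3/(C_0N)=\Omega(\epsilon^9N^2)$.

**Part (b).** Fix a string and its decoded weights. For each $i\in A$, Hoeffding's inequality gives

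$$\Pr\big((G\alpha_i)_i\ge\sqrt a\|\alpha_i\|\big)\le e^{-2a}.$$

The rows of $G$ are independent, so all $a$ of these events hold with probability at most $e^{-2a^2}$. By (2), every outcome in $\mathcal E$ has a string for which they all hold. Thus $2^be^{-2a^2}\ge0.99$, and $b\ge2a^2=\Omega(\epsilon^6N^2)$. ∎

## C Proof of Theorem 2

**The instance.** Put $c=3^{1/p}$ and $k=\lceil441/\epsilon^2\rceil$. Let $D$ be the largest integer with $(1+k^2)D^k\le N$.

A *word* is a set $\{(1,x_1),\dots,(k,x_k)\}\subset[k]\times[D]$. A *site* is a word with one element removed. Identify these sets with their incidence vectors, so that $d^p$ is the Hamming distance.

Place one client at each of the $D^k$ words and $kD$ clients at each of the $kD^{k-1}$ sites. Place any remaining clients at distance at least $3$ from all words. Give every client mass $1/(49kD)$.

A word $x$ is at distance $1$ from its own $k$ sites, whose total mass is $k/49$. By Lemma 1, $r_x\le1+7/\sqrt k\le1+\epsilon/3$. A plan of stretch at most $c-\epsilon$ must therefore contain a vector $\beta$ with $B_x(\beta)<c$. In this case we say that $\beta$ serves $x$.

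**One vector serves few words.** Fix $\beta$ and put $s=\sqrt{kD}\,\|\beta\|$, so that $\sigma(\beta)=7s$. Let $\beta[y]$ be the total weight of the clients at site $y$. Cauchy–Schwarz gives

$$\sum_y\beta[y]^2\le s^2.\tag{3}$$

At most $kD$ words are within Hamming distance $2$ of $x$, and their total weight is at most $s$. Apart from these words and the sites of $x$, every client is at distance at least $c$ from $x$. Since $c\le3$,

$$B_x(\beta)\ge c-2\sum_{y\subset x}\beta[y]-3s+7s.$$

If $\beta$ serves $x$, it follows that $\sum_{y\subset x}\beta[y]>2s$.

Call a site *heavy* if $\beta[y]>s/k$. Each site has weight at most $s$, so a served word has at least two heavy sites, and it is their union. By (3), there are at most $k^2$ heavy sites. Hence $\beta$ serves at most $k^4$ words.

**Counting weights.** If $\beta$ has a heavy site, then $s/k<1\le|\operatorname{supp}\beta|^{1/2}\|\beta\|$, so $|\operatorname{supp}\beta|\ge D/k$. The plan contains at least $D^k/k^4$ such vectors, so its size is at least $D^{k+1}/k^5$. For fixed $k$, this is of order $N^{1+1/k}$. Since $1/k>\epsilon^2/500$, the theorem follows. ∎

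## D Proof of the Upper Bound for Gradient Dissimilarities

We use two classical results.

**Embeddings [17].** For a finite subset of $\ell_p$ with $1\le p\le2$, and any $0<s\le p$, the function $d^s$ is a squared Euclidean distance. There are therefore Euclidean vectors $\Phi_j$ and $\Psi_j$ with

$$\|\Phi_i-\Phi_j\|^2=d(i,j)^p,\qquad\|\Psi_i-\Psi_j\|^2=d(i,j).$$

**Sparse covers [18].** For every metric space with at most $N$ points and every integer $k\ge1$, there is a family of subsets with three properties. Every unit ball lies in some member. Every member lies in a ball of radius $2k$. Every point belongs to at most $2kN^{1/k}$ members.

### D.1 Technical Lemmas

**Lemma 2 (Packing inequality).** *Let $0\le\theta\le10^{-3}$ and $\|v\|^2\le\theta/400$. Let $u_1,\dots,u_n$ be Euclidean vectors of norm at most $1$, and write $\bar u_Z$ for their average over an index set $Z$. Suppose that for every $k$ and every nonempty $Z\subset[k-1]$,*

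$$\frac1{|Z|}\sum_{z\in Z}\|u_z\|^2+2\Big\|(1-\theta)u_k-v-\frac{\bar u_Z}2\Big\|^2>3-\theta.\tag{4}$$

*Then $\sum_k\psi(\|u_k\|)\le0.8$, where $\psi(\rho)=\big(\frac{1-\rho}{1.7-\rho}\big)^2$.*

*Proof.* We first show that if all squared norms are at most $1-\gamma$, with $\gamma\ge0$, then

$$(n-1)\gamma\le1.05.\tag{5}$$

Put $u_k'=u_k+2v$ and $\Sigma_k=u_1'+\dots+u_k'$. Fix $k<n$ and let $a=\Sigma_k/k$. Apply (4) to $u_{k+1}$ with $Z=[k]$. Since $1+2(1-\theta)^2\le3(1-\theta)$, expanding the square gives

$$2(1-\theta)\langle u_{k+1},a\rangle\le\tfrac12\|a\|^2-3(1-\theta)\gamma-2\theta.$$

Divide by $1-\theta$ and add the inequality $4\langle v,a\rangle\le0.01\|a\|^2+400\|v\|^2\le0.01\|a\|^2+\theta$. This yields

$$2\langle u_{k+1}',a\rangle\le0.52\|a\|^2-3\gamma.$$

Since $\|v\|\le0.0016$, every $u_l'$ satisfies $\|u_l'\|^2\le1.008-\gamma$. Consequently

$$\|\Sigma_{k+1}\|^2\le\Big(1+\frac{0.52}k\Big)\|\Sigma_k\|^2+1.008-(3k+1)\gamma.$$

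We claim that $\|\Sigma_k\|^2\le k\,(2.1-2(k-1)\gamma)$. This holds for $k=1$. The inductive step follows from

$$2.1(k+0.52)+1.008=2.1(k+1),\qquad 2(k+0.52)(k-1)+3k+1\ge2k(k+1).$$

Taking $k=n$ proves (5).

Now sort the norms as $\rho_1\le\dots\le\rho_n$. Hypothesis (4) passes to subsequences. Applying (5) to the $l$ shortest vectors, in their original order, gives $1-\rho_l^2\le1.05/(l-1)$ for $l\ge2$. Since $(1+\rho)(1.7-\rho)\ge1.4$ on $[0,1]$,

$$\psi(\rho_l)\le\frac{(1-\rho_l^2)^2}{1.4^2}\le\frac{9}{16(l-1)^2}.$$

Applying (4) to the two shortest vectors gives $\rho_2^2+2(1.5\rho_2+0.0016)^2>2.999$, so $\rho_2>0.73$. The function $\psi$ is decreasing on $[0,1]$, and therefore

$$\sum_l\psi(\rho_l)\le\psi(0)+\psi(0.73)+\frac9{16}\sum_{l\ge2}\frac1{l^2}<0.347+0.078+0.363<0.8.\qquad∎$$

**Setting for one scale.** For the next two lemmas, fix $0<\delta\le0.01$ and $0\le\theta\le10^{-3}$, and put $c=(3-\theta)^{1/p}$. Say that $\beta$ *serves* $x$ if $B_x(\beta)\le c+2\delta$. Let $X$ be a set of clients such that, after a translation of $\Phi$,

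$$r_x\le1-\delta\quad\text{and}\quad\theta\|\Phi_x\|^2\le\frac1{400}\qquad\text{for all }x\in X.\tag{6}$$

Put $Y=\bigcup_{x\in X}V_x$.

**Lemma 3 (Prices).** *Assume $m_j\le4$ for all $j\in Y$. Let $\pi\in\mathbb R_+^X$ and $\lambda\in\mathbb R_+^Y$ satisfy*

$$\pi(\{x:\beta\text{ serves }x\})\le\lambda(\operatorname{supp}\beta)\tag{7}$$

*for every $\beta\in\Delta_N$ supported on $Y$. Then $\pi(X)\le\delta^{-C_1}\lambda(Y)$, where $C_1>0$ is absolute.*

*Proof.* Discard from $X$ the clients with $\pi_x=0$. Set

$$M=2\delta^{-2},\qquad\tau=\frac{\delta^2}{12800M},\qquad b=1.7^{2/p}.$$

Then $1.7\le b\le2.89$. Also $c-b\ge0.03$, because this difference is smallest at $p=2$.

By Lemma 1(b), each $x\in X$ has an inclusion-minimal set $S_x\subset V_x$ with

$$\sum_{j\in S_x}m_j(1-d(x,j))^2\ge1.\tag{8}$$

Each term is at least $\delta^2m_j$. Minimality therefore gives $m(S_x)\le\delta^{-2}+4\le M$.

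From now on, $y$ and $z$ range over $\bigcup_xS_x$. Fix a total order $\prec$ on this set along which the unit price $q_y=\lambda_y/m_y$ is nondecreasing. Define

$$X_y=\{x:y\in S_x\},\qquad T_y=\{z\preceq y:\pi(X_y\cap X_z)\ge\tau\pi(X_y)\}.$$

Thus $T_y$ consists of $y$ and the earlier sources that often occur together with $y$. We have

$$\sum_zm_z\pi(X_y\cap X_z)=\sum_{x\in X_y}\pi_xm(S_x)\le M\pi(X_y),$$

and hence $m(T_y)\le M/\tau$. Finally, let

$$A_y=\Big\{x\in X_y:\sum_{z\in S_x\cap T_y}m_z(b-d(x,z))^2\ge1\Big\},\qquad U_x=\{y\in S_x:x\notin A_y\}.$$

**Step 1: clients with much data in common.** Put $t=80000$ and $K=(9M/\tau)^{t+1}$. We show, by Maurey's sampling argument [19], that

$$m_y\pi(A_y)\le K\lambda_y.\tag{9}$$

We may assume that $A_y$ is nonempty. For $x\in A_y$, Lemma 1(a) gives a vector $\beta_x$ supported on $S_x\cap T_y$ with $B_x(\beta_x)\le b$ and $\beta_x(z)\le9m_z$. For any $\beta$, put

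$$e(\beta)=\sum_z\beta(z)\Psi_z,\qquad\eta(\beta)=\sum_z\beta(z)\|\Psi_z-e(\beta)\|^2+\sigma(\beta).$$

Then

$$B_x(\beta)=\|\Psi_x-e(\beta)\|^2+\eta(\beta).\tag{10}$$

All points of $S_x$ are within distance $1$ of $x$. So $\|\Psi_x-e(\beta_x)\|\le1$, and the variance of $\Psi_z$ under $\beta_x$ is at most $1$. By Chebyshev's inequality, the average of $\Psi$ over $t$ independent draws from $\beta_x$ lies within $1/200$ of $e(\beta_x)$ with probability at least $1/2$.

Draw instead from the distribution $m_z/m(T_y)$ on $T_y$, which does not depend on $x$. The density of $\beta_x$ with respect to this distribution is at most $9M/\tau$. The same event therefore has probability at least $\frac12(9M/\tau)^{-t}$. Averaging over $x$, we find a set $A'\subset A_y$ with

$$\pi(A')\ge\tfrac12(9M/\tau)^{-t}\pi(A_y)$$

whose vectors $e(\beta_x)$ all lie within $1/200$ of one point.

Choose $x'\in A'$ minimizing $\eta(\beta_{x'})$. By (10), every $x\in A'$ satisfies

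$$B_x(\beta_{x'})\le B_x(\beta_x)+0.02+0.0001\le c.$$

Now (7) gives $\pi(A')\le\lambda(T_y)\le q_yM/\tau$, which proves (9).

**Step 2: a random subset of the other sources.** Fix $x$. For $y\in U_x$, let

$$w(y)=0.9\,m_y(b-d(x,y))^2\le8m_y.$$

By the definition of $U_x$, we have $w(U_x\cap T_y)\le0.9$ for each $y\in U_x$.

We construct a random set $I_x\subset U_x$ by sequential thinning, as in contention resolution schemes [20]. Scan $U_x$ in the order $\prec$. Call $y$ *free* if no element of $T_y\setminus\{y\}$ has been selected. Select a free $y$ using an independent coin of bias $w(y)/\Pr(y\text{ is free})$.

Inductively, each earlier $z$ is selected with probability $w(z)$. The union bound then gives $\Pr(y\text{ is free})\ge0.1+w(y)$. The bias is thus at most $\min\{1,10w(y)\}$, and the construction is valid. For $z\prec y$ in $U_x$, it satisfies

$$\Pr(y\in I_x)=w(y),\qquad\Pr(y,z\in I_x)\le640\,m_ym_z\,\mathbf 1\{z\notin T_y\}.\tag{11}$$

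Call $y\in I_x$ *useful for $x$* if some nonempty $Z\subset\{z\in I_x:z\prec y\}$ satisfies

$$\frac1{|Z|}\sum_{z\in Z}\|\Phi_z-\Phi_x\|^2+2\Big\|(1-\theta)\Phi_y-\frac{\Phi_x+\bar\Phi_Z}2\Big\|^2\le3-\theta.\tag{12}$$

The elements of $I_x$ that are not useful satisfy (4) with $u_y=\Phi_y-\Phi_x$ and $v=\theta\Phi_x$. By (6), $\|v\|^2\le\theta/400$, so Lemma 2 applies to them.

The map $\rho\mapsto\rho^{2/p}$ is increasing and convex. It sends $\|u_y\|$, $1$ and $1.7$ to $d(x,y)$, $1$ and $b$, respectively. Hence

$$\Big(\frac{1-d(x,y)}{b-d(x,y)}\Big)^2\le\psi(\|u_y\|)\le1.$$

Sum the left side over $y\in I_x$. By Lemma 2, the sum is at most $0.8$ plus the number of useful elements. By (8) and (11), its expectation is

$$0.9\sum_{y\in U_x}m_y(1-d(x,y))^2\ge0.9-m(S_x\setminus U_x).$$

It follows that

$$0.1\le m(S_x\setminus U_x)+\sum_y\Pr(y\text{ is useful for }x).\tag{13}$$

**Step 3: mixing at a useful source.** Let $W_y=\sum_x\pi_x\Pr(y\text{ is useful for }x)$. We show that

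$$W_y\le\frac{m_y\pi(X_y)}{20M}+\frac{32M}\delta\lambda_y.\tag{14}$$

We may assume $W_y>m_y\pi(X_y)/(20M)$. Draw $x$ proportionally to $\pi$, then draw $I_x$, and condition the pair on $y$ being useful for $x$. Choose a set $Z$ satisfying (12) by a fixed rule, and draw $z$ uniformly from $Z$. Let $\nu$ be the law of $z$.

By (11), $\nu$ is supported on sources $z\prec y$ outside $T_y$. For such $z$,

$$\nu(z)\le\frac{640\,m_ym_z\,\pi(X_y\cap X_z)}{W_y}\le12800M\tau\,m_z=\delta^2m_z.\tag{15}$$

For random vectors $P,Q$, write $\operatorname{Cov}(P,Q)=\mathbb E\langle P-\mathbb EP,Q-\mathbb EQ\rangle$ and $\operatorname{Var}P=\operatorname{Cov}(P,P)$. For any fixed vector $o$,

$$\operatorname{Cov}(P,Q)\le\operatorname{Var}\frac{P+Q}2\le\mathbb E\Big\|o-\frac{P+Q}2\Big\|^2.$$

Let $z'\sim\nu$ be independent of $x$. Apply this inequality with $o=(1-\theta)\Phi_y$, and then use (12):

$$\mathbb E\,d(x,z')^p=\mathbb E\|\Phi_x-\Phi_z\|^2+2\operatorname{Cov}(\Phi_x,\bar\Phi_Z)\le3-\theta.$$

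By Jensen's inequality, $\mathbb E\,d(x,z')\le c$.

Next we make the support small. Minimize $\sum_z\beta(z)\,\mathbb E_xd(x,z)$ over probability vectors on $\{z:z\prec y\}$ subject to $\beta(z)\le\delta^2m_z$. By (15), $\nu$ is feasible, so the minimum is at most $c$. Filling coordinates in increasing order of cost gives a minimizer $\beta$ with at most one nonzero coordinate below its cap. Therefore

$$m(\operatorname{supp}\beta)\le\delta^{-2}+4\le M,\qquad\sigma(\beta)\le\delta,\qquad\mathbb E_xB_x(\beta)\le c+\delta.$$

By Markov's inequality, $\beta$ serves the random client $x$ with probability at least $\delta/(c+2\delta)\ge\delta/4$. By (11), each particular $x$ has probability at most $8m_y\pi_x/W_y$. Combining these facts with (7),

$$\frac{\delta W_y}{32m_y}\le\pi(\{x:\beta\text{ serves }x\})\le\lambda(\operatorname{supp}\beta)\le Mq_y.$$

This proves (14).

**Conclusion.** Multiply (13) by $\pi_x$ and sum over $x$. Then use (9), (14) and $\sum_ym_y\pi(X_y)\le M\pi(X)$:

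$$\frac{\pi(X)}{10}\le\sum_ym_y\pi(A_y)+\sum_yW_y\le\frac{\pi(X)}{20}+\Big(K+\frac{32M}\delta\Big)\lambda(Y).$$

The quantity $20(K+32M/\delta)$ is bounded by a fixed power of $1/\delta$. ∎

**Lemma 4 (One scale).** *Under (6), there is a family of vectors supported on $Y$ that serves every client in $X$ and has load $O(\delta^{-C_1}\log N)$.*

*Proof.* Include the point mass at every $j\in Y$ with $m_j>4$. This adds at most $1$ to the load. It serves every $x$ for which $V_x$ contains such a $j$, since the value of $B_x$ is at most $1+1/2<c$. Remove those clients from $X$ and redefine $Y$. If any clients remain, Lemma 3 now applies.

Keep one vector $\beta$ for each possible pair consisting of a support in $Y$ and a set of served clients. Consider the finite linear program of minimizing $\Lambda$ over $\omega\ge0$ subject to

$$\sum_{\beta\text{ serves }x}\omega_\beta\ge1\quad(x\in X),\qquad\sum_{\beta:\,\beta(j)>0}\omega_\beta\le\Lambda\quad(j\in Y).$$

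It is feasible because $\alpha_x^*$ serves $x$. Its dual maximizes $\pi(X)$ over $\pi,\lambda\ge0$ subject to (7) and $\lambda(Y)=1$. By Lemma 3, the optimum is at most $\delta^{-C_1}$.

Apply randomized rounding [21] to an optimal solution: include each $\beta$ independently with probability $\min\{1,\omega_\beta\ln(4N)\}$. A given client is unserved with probability at most $1/(4N)$. Put $R=6\delta^{-C_1}\ln(4N)$. The expected load at a given $j$ is at most $R/6$, so Chernoff's bound shows that this load exceeds $R$ with probability at most $2^{-R}\le1/(4N)$. With probability at least $1/2$, none of these failures occurs. ∎

### D.2 Proof of Theorem 3

**Reduction to basic clients.** Call $x$ *basic* if there is no $x'$ with $V_x\cap V_{x'}\ne\emptyset$ and $r_{x'}\le r_x/10$. Let $c^*\ge11/9$, and suppose that a plan has stretch at most $c^*$ on the basic clients. Then it has stretch at most $c^*$ on all clients, by induction on $r_x$. Indeed, if $x'$ witnesses that $x$ is not basic, then (1) shows that the vector assigned to $x'$ has value at $x$ at most

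$$r_x+(1+c^*)\frac{r_x}{10}\le c^*r_x.$$

Both target stretches exceed $11/9$, so it suffices to treat basic clients.

**Splitting by scale.** Put $\delta=\epsilon/10$. For each integer $l$, let class $l$ consist of the basic clients with

$$(1-\delta)^{l+2}<r_x\le(1-\delta)^{l+1}.$$

For a fixed $j$, the basic clients $x$ with $j\in V_x$ have radii within a factor of $10$ of one another. They therefore occupy $O(1/\delta)$ classes.

We treat each class separately. Replacing $(d,m)$ by $(d/s,s^2m)$ divides every $B_i$ by $s$ and preserves the sets $V_i$. With $s=(1-\delta)^l$, we may assume that $(1-\delta)^2<r_x\le1-\delta$ throughout the class. We take $\Phi$ and $\Psi$ for this rescaled instance. A client of the class that is served in the sense of Lemma 4 has stretch at most

$$\frac{c+2\delta}{(1-\delta)^2}\le c+10\delta=(3-\theta)^{1/p}+\epsilon.\tag{16}$$

**Part (a).** Take $\theta=0$, so that (6) holds for the whole class. Apply Lemma 4 to each class and take the union of the resulting families. By (16), the stretch is at most $3^{1/p}+\epsilon$. Each client lies in the supports used by $O(1/\delta)$ classes, so the load is $O(\delta^{-C_1-1}\log N)$.

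**Part (b).** Take $\theta=8\epsilon$ and $k=\lfloor1/(40\sqrt\theta)\rfloor\ge1$. For each class, take a sparse cover of the points $\Phi_1,\dots,\Phi_N$ with parameter $k$. Assign each client $x$ of the class to a member containing the unit ball around $\Phi_x$. That member contains $\Phi_j$ for every $j\in V_x$.

Fix a member, and move the origin to the center of a ball of radius $2k$ containing it. The clients assigned to this member satisfy $\theta\|\Phi_x\|^2\le4k^2\theta\le1/400$, so (6) holds. Lemma 4 serves them with vectors supported in the member.

The union of these families over all members and classes has load

$$O\big(\delta^{-C_1-1}\,kN^{1/k}\log N\big)\le\epsilon^{-C}N^{C\sqrt\epsilon}\log N$$

for an absolute constant $C$. Finally, concavity gives

$$(3-\theta)^{1/p}\le3^{1/p}-\frac{3^{1/p}}{3p}\,\theta\le3^{1/p}-\frac\theta4=3^{1/p}-2\epsilon.$$

By (16), the stretch is at most $3^{1/p}-\epsilon$. ∎
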